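\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{lemm}{Lemma}[section]
\newcommand{\mat}[1]{\mathrm{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\fp}{\bullet}

\title{A computational dichotomy for online matrix prediction\\
with the square loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction of the entries of an $n\times n$ matrix under
the square loss, where an adversary chooses the entries and the outcomes.
The algorithm competes with all matrices obtained from a fixed table,
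called the pattern, by assigning a hidden type to each row and column.
Exponential weights has regret $O(n)$ but takes exponential time, while
Follow the Regularized Leader (FTRL) with the log-determinant regularizer
has regret $O(\sqrt{nT})$ in polynomial time.
We determine the patterns for which the curvature of the loss can be
exploited efficiently.
Call a $2\times2$ submatrix a corner if three of its entries are equal and
the fourth is different.
If the pattern has no corner, we give a deterministic polynomial-time
algorithm with regret $O(n\ln^2 n\ln^3T)$.
If it has a corner, we show that no polynomial-time algorithm, proper or
improper, has regret $n\,\polylog(nT)$.
This lower bound assumes that noisy planted constraint satisfaction
problems of slowly growing arity over four letters are hard below the
spectral threshold.
It applies to online collaborative filtering already at rank one,
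to clustering with three clusters, and to online gambling.
\end{abstract}

\section{Introduction}

In online matrix prediction, an algorithm is repeatedly asked for one entry
of a matrix and then sees an outcome for that entry.
The standard example is online collaborative filtering.
In round $t$ a user $i_t$ and an item $j_t$ arrive, the algorithm predicts
a rating $\hat y_t$, the rating $y_t$ is revealed, and the algorithm pays
$(\hat y_t-y_t)^2$.
Its regret after $T$ rounds is its total loss minus that of the best matrix
in a given class.
We consider classes in which each of the $n$ users and $n$ items has one of
finitely many hidden types, and an entry depends only on the two types.
Cuts, clusterings and rank-one $0/1$ matrices are of this form.

Hazan, Kale and Shalev-Shwartz~\cite{HKS} reduced such problems to online
linear optimization over positive semi-definite matrices.
Building on Christiano~\cite{Chr}, Moridomi, Hatano and Takimoto~\cite{MHT}
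analyzed FTRL with the log-determinant regularizer for the reduced problem.
Their result gives regret $O(\sqrt{nT})$ in polynomial time for each of our
classes.
The square loss is their motivating example, but the reduction uses only
that the loss is Lipschitz.
With unlimited computation, its curvature brings the regret down to $O(n)$.
We ask when an efficient algorithm can come close to this \emph{fast rate}.

For entries sampled uniformly at random, trace norm regularization attains
fast rates~\cite{KLT}.
The max-norm analysis of Foygel and Srebro~\cite{FS} gives a fast rate only
when the noise is small.
On the negative side, fitting a rank-one matrix to a given set of entries
is NP-hard~\cite{GG}, and hardness results persist when the output may have
a larger constant rank~\cite{HMRW}.
These results say nothing about an online algorithm, whose predictions need
not come from a low-rank matrix.
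Lower bounds for such improper algorithms usually rest on average-case
assumptions~\cite{DLS}.
The closest ones are due to Awasthi et al.~\cite{ACLR}, for linear payoffs
with a growing number of types, and to Foster and Risteski~\cite{FR}, for
fast rates with tensors of order three.
Neither applies to matrices with a fixed number of types.

In this paper, we show that the answer depends on one local feature of the
table of values, namely whether it has a \emph{corner}: a $2\times2$
submatrix with three equal entries and a different fourth entry.
Our contributions are the following.
\begin{enumerate}
\item For every table without a corner, we give a polynomial-time algorithm
with regret $O(n\ln^2n\ln^3T)$ (Theorem~\ref{thm:upper}).
This result is unconditional.
\item For every table with a corner, we show that no polynomial-time
algorithm has regret $n\,\polylog(nT)$, under a hardness assumption on
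planted constraint satisfaction problems (Theorem~\ref{thm:lower}).
The two results form a dichotomy (Theorem~\ref{thm:main}).
\item Under the same assumption, we rule out efficient fast rates for
collaborative filtering at every rank $r\ge1$, for three clusters, and for
online gambling (Corollary~\ref{cor:apps}).
\item For online max-cut, we obtain regret $O(n)$, independent of $T$,
in polynomial time (Proposition~\ref{prop:cut}).
\end{enumerate}
The same $2\times2$ obstruction decides which binary constraint satisfaction
problems have small sparsifiers~\cite{FK,BZ}.
That dichotomy is information-theoretic.
Ours is computational, since regret $O(n)$ is attainable on both sides.

\section{Problem setting}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\mat E$ for the identity matrix, and
$\mat X\fp\mat L=\sum_{i,j}X_{i,j}L_{i,j}$.
The norm $\|\cdot\|$ of a vector is Euclidean.
For probability vectors, $H$ is the entropy in nats, $\TV$ is the total
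variation distance, and $\delta_v$ is the point mass at $v$.
The rows and the columns of an $n\times n$ matrix together form a set $V$
of $N=2n$ \emph{vertices}. We assume $n,T\ge2$.

\subsection{Online matrix prediction with the square loss}

Let $\mathcal W\subseteq[-1,1]^{n\times n}$.
The algorithm knows $n$ and $T$.
In each of at most $T$ rounds, it
\begin{enumerate}
\item receives a row $i_t$ and a column $j_t$,
\item outputs any number $\hat y_t\in[-1,1]$, and
\item receives $y_t\in[-1,1]$ and suffers the loss $(\hat y_t-y_t)^2$.
\end{enumerate}
Its regret is
\[
 Reg(T,\mathcal W)=\sup\Bigl(\Ex\sum_t(\hat y_t-y_t)^2
 -\min_{\mat W\in\mathcal W}\sum_t(W_{i_t,j_t}-y_t)^2\Bigr),
\]
where the supremum is over sequences fixed in advance and the expectation
is over the coins of the algorithm.
An algorithm is \emph{efficient} if it runs in time polynomial in $n$ and $T$.
We describe our algorithms in exact arithmetic.
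Their guarantees hold for adaptively chosen inputs, so computing minimizers
and square roots to inverse polynomial accuracy adds only $O(1)$ to the regret.

\subsection{Planted constraint satisfaction problems}

Let $\Sigma=\{\pm1\}^2$, with coordinatewise multiplication.
A distribution $\mathcal D$ on $\Sigma^K$ is \emph{$\tau$-wise uniform} if
its marginal on any $\tau$ positions is uniform.
A \emph{sample} consists of distinct random indices $v_1,\dots,v_K\in[d]$
and a word $w\in\Sigma^K$.
In the \emph{null} case, $w$ is uniform.
In the \emph{planted} case, a uniform secret $\sigma\in\Sigma^d$ is drawn
once. For each sample we then draw $z$ from the equal mixture of
$\mathcal D$ and the uniform distribution, and set $w_a=z_a\sigma_{v_a}$
for $a\in[K]$.

\begin{assu}\label{assu:csp}
Let $\tau=\tau(d)\ge2$ and $K=K(d)$ satisfy $K^\tau=d^{o(1)}$, and let
$\mathcal D=\mathcal D(d)$ be $\tau$-wise uniform on $\Sigma^K$.
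No randomized algorithm that uses $d^{\tau/2+1/4}$ samples and time
$d^{O(\tau)}$ distinguishes the planted case from the null case with
advantage $1/2$ for all large $d$.
\end{assu}

For two letters and constant $K$, Feldman, Perkins and Vempala conjecture
that about $d^{(\tau+1)/2}$ samples are necessary~\cite[Conjecture~1.5]{FPV}.
This is the threshold at which spectral methods succeed.
Assumption~\ref{assu:csp} stays a polynomial factor below the threshold,
but it extends their conjecture in two ways: there are four letters, and
the arity may grow slowly.
For constant arity and any alphabet, sum-of-squares lower bounds for the
refutation problem hold up to the same threshold~\cite{KMOW}.
Appendix~\ref{app:local} gives evidence for growing arity.
We will indicate what follows from constant arity alone.

\section{FTRL and regret bounds by standard derivations}

Given a compact convex set $\mathcal K$ of matrices, a continuous convex
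regularizer $R$ and a learning rate $\eta>0$, FTRL chooses
$\mat X_t=\arg\min_{\mat X\in\mathcal K}
\bigl(R(\mat X)+\eta\sum_{t'<t}\mat L_{t'}\fp\mat X\bigr)$.

\begin{lemm}[See, e.g., \cite{SS}]\label{lem:ftrl}
Let $H_0=\max_{\mathcal K}R-\min_{\mathcal K}R$.
For all loss matrices $\mat L_t$ and all $\mat U\in\mathcal K$,
\[
 \sum_t\mat L_t\fp(\mat X_t-\mat U)\le\frac{H_0}{\eta}
 +\sum_t\mat L_t\fp(\mat X_t-\mat X_{t+1}).
\]
\end{lemm}

Two known bounds serve as benchmarks.
First, the square loss is exp-concave, so exponential weights has regret
$O(\ln|\mathcal W|)$ for finite $\mathcal W$~\cite{CBL}.
Second, suppose that every $\mat W\in\mathcal W$ has the form
$W_{i,j}=\Lambda\langle f_i,f_j\rangle$ with $\|f_v\|\le1$ for all $v\in V$.
Then $\mathcal W$ is $(O(\Lambda),O(\Lambda n))$-decomposable in the sense
of~\cite{HKS}, and FTRL with the log-determinant regularizer has regret
$O(\Lambda\sqrt{nT})$~\cite{MHT}.

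\section{Patterns, corners and applications}\label{sec:apps}

\begin{defi}
A \emph{pattern} is a matrix $\mat A\in(-1,1)^{\kappa\times\kappa}$.
Its class $\mathcal W_{\mat A}$ consists of the matrices
$W_{i,j}=A_{g(i),g(j)}$, where $g:V\to[\kappa]$ is arbitrary.
A \emph{corner} is a $2\times2$ submatrix of $\mat A$ with three entries
equal to some $\alpha$ and one entry $\beta\ne\alpha$.
\end{defi}

For $\mathcal W_{\mat A}$ the two benchmarks are $O(n\ln\kappa)$ and
$O(\sqrt{\kappa nT})$.
If $\mat A$ has a corner, then $\mathcal W_{\mat A}$ contains the class of
rectangles
\[
 \mathcal R_{\alpha,\beta}=\bigl\{\mat W:\ W_{i,j}=\alpha+(\beta-\alpha)
 \Ind[(i,j)\in S\times S']\text{ for some }S,S'\subseteq[n]\bigr\}.
\]
Here is how the usual applications fit in. Let $0<\theta<1$.

\medskip\noindent\textbf{Online max-cut:}\quad
The comparators are $W_{i,j}=\theta x_ix_j$ with $x\in\{\pm1\}^V$.
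This pattern has no corner.
Neither does any Latin square, or any pattern with distinct entries.

\medskip\noindent\textbf{Online clustering:}\quad
An entry is $\theta$ if the two vertices lie in the same cluster and
$-\theta$ otherwise.
With three clusters, the row types $1,2$ and the column types $1,3$ form
a corner.

\medskip\noindent\textbf{Online gambling:}\quad
The vertices are teams, and a ranking predicts $\theta$ if $i$ is above $j$
and $-\theta$ otherwise.
Rank the columns outside $S'$ first, then $S$, then $S'$, and then the
remaining rows. This shows that the class contains
$\mathcal R_{-\theta,\theta}$.

\medskip\noindent\textbf{Online collaborative filtering:}\quad
The comparators are the matrices in $[-1,1]^{n\times n}$ of rank at most $r$.
For every $r\ge1$ this class contains $\mathcal R_{0,1}$.

\section{Main results}

Our algorithm is built from algorithms for a \emph{linear game}.
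In each of at most $T$ rounds, the algorithm receives a pair $(i_t,j_t)$,
outputs $p_t\in\mathbb R$, and receives $r_t\in[-1,1]$, which may depend on
$p_t$. We call $|r_t|$ the \emph{weight} of the round.
We first obtain a regret bound that charges a comparator for the rows on
which it is active.
We then refine it so that only the rounds crossing a hidden partition are
charged. For corner-free patterns, the curvature of the square loss pays
this charge.

\subsection{A comparator-dependent bound for the log-determinant regularizer}

The next lemma combines the local-norm analysis of barriers~\cite{AHR} with
a correction term in the loss, as in~\cite{WL}.

\begin{lemm}\label{lem:base}
Let $0<\epsilon\le1$. There is a deterministic algorithm for the linear game
on pairs in $[M]^2$, running in time polynomial in $M$, $T$ and $1/\epsilon$,
such that for all vectors $u_1,\dots,u_M$ of norm at most one,
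\[
 \sum_t r_t\bigl(\langle u_{i_t},u_{j_t}\rangle-p_t\bigr)
 \le\epsilon\sum_t|r_t|\,\|u_{i_t}\|^2+\frac{18M\ln(1+T)}{\epsilon}+1.
\]
\end{lemm}

\begin{proof}
Run FTRL on the positive semi-definite $M\times M$ matrices with diagonal
entries at most one, with $\eta=\epsilon/18$ and
\[
 R(\mat X)=-\ln\det(\mat X+\mat E/T),\qquad
 \mat L_t\fp\mat X=-r_tX_{i_t,j_t}+\epsilon|r_t|X_{i_t,i_t}.
\]
Output $p_t=(\mat X_t)_{i_t,j_t}$.
Hadamard's inequality gives $H_0\le M\ln(1+T)$.

Fix $t$ and write $i=i_t$, $\mat Y=\mat X_t+\mat E/T$ and
$b_t=\mat L_t\fp(\mat X_t-\mat X_{t+1})$.
Let $\mu_a>-1$ be the eigenvalues of
$\mat Y^{-1/2}(\mat X_{t+1}-\mat X_t)\mat Y^{-1/2}$, and let
$h^2=\sum_a\mu_a^2$.
The $(v,v')$ entry of $\mat X_{t+1}-\mat X_t$ is at most
$h\sqrt{Y_{v,v}Y_{v',v'}}$ in absolute value.
As $Y_{v,v}\le2$, we get $b_t\le3|r_t|h\sqrt{Y_{i,i}}$.
Adding the first-order optimality conditions of $\mat X_t$ and
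$\mat X_{t+1}$ gives
\[
 \eta b_t\ge\bigl(\nabla R(\mat X_{t+1})-\nabla R(\mat X_t)\bigr)
 \fp(\mat X_{t+1}-\mat X_t)
 =\sum_a\frac{\mu_a^2}{1+\mu_a}\ge\frac{h^2}{1+h}.
\]
Hence $h/(1+h)\le3\eta|r_t|\sqrt{Y_{i,i}}\le1/2$, and so
$h\le6\eta|r_t|\sqrt{Y_{i,i}}$. Therefore
\[
 b_t\le18\eta r_t^2Y_{i,i}\le\epsilon|r_t|(\mat X_t)_{i,i}+1/T.
\]
Apply Lemma~\ref{lem:ftrl} with $\mat U$ the Gram matrix of the $u_v$.
The terms $\epsilon|r_t|(\mat X_t)_{i,i}$ appear on both sides and cancel.
\end{proof}

\subsection{Charging only the rounds that cross a partition}

For a coloring $s$ of $V$ with any number of colors, let
\[
 \cut(s)=\sum_t|r_t|\,\Ind[s(i_t)\ne s(j_t)].
\]
If the pairs formed an expander, the vertices outside the dominant color
would have total weighted degree $O(\cut(s))$, and Lemma~\ref{lem:base}
would suffice.
We replace expansion by a process that is maintained online.
Its entropy potential comes from the cut-matching game~\cite{KKOV}, and its
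restarts from personalized PageRank~\cite{ACL}.

A \emph{filter} with budget $B\ge64N\ln N$ has the parameters
\[
 \lambda=\frac{64N\ln N}{B},\qquad\rho=\frac1{128\ln N}.
\]
Each vertex $v$ has a probability vector $P_v$ on $V$, a counter, and a
current \emph{copy}. A copy carries a fixed probability vector $Q_v$.
Initially $P_v=Q_v=\delta_v$ and the counter is zero.
In a round with the pair $(i,j)$, the filter acts as follows.
\begin{enumerate}
\item It computes $\theta_t=\sum_{p\in V}\sqrt{Q_i(p)Q_j(p)}$.
The round is \emph{near} if $\theta_t\ge1/2$, and \emph{far} otherwise.
\item After receiving $r_t$, it sets $\gamma=\lambda|r_t|$ and
$\bar P=(P_i+P_j)/2$. For both $v\in\{i,j\}$, it updates
\[
 P_v\leftarrow(1-\gamma)P_v+\gamma\bigl((1-\rho)\bar P+\rho\delta_v\bigr)
\]
and adds $\gamma$ to the counter of $v$.
\item If the counter of $v$ exceeds $1/8$, it resets the counter and opens a
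new copy of $v$ with $Q_v=P_v$.
\end{enumerate}

\begin{lemm}\label{lem:filter}
Suppose that the rounds given to a filter have total weight at most $B$.
\begin{enumerate}
\item[(a)] At most $N+1024N\ln N$ copies are opened.
\item[(b)] The far rounds have total weight at most $B/2$.
\item[(c)] For a coloring $s$, let $h_t(v)=Q_v(\{p:s(p)\ne s(v)\})$ at the
start of round $t$. Then
$\sum_t|r_t|\bigl(h_t(i_t)+h_t(j_t)\bigr)\le384\ln N\cdot\cut(s)$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) The counters grow by at most $2\lambda B=128N\ln N$ in total, and each
new copy uses more than $1/8$ of this.

(b) At the start of a round every counter is at most $1/8$, so
\begin{equation}\label{eq:snapshot}
 P_v\ge\tfrac78Q_v\quad\text{entrywise}.
\end{equation}
In a far round, $1-\TV(Q_i,Q_j)\le\theta_t<1/2$.
By \eqref{eq:snapshot}, $\TV(P_i,P_j)\ge1/4$.
By concavity of $H$ and Pinsker's inequality, each round changes
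$\sum_vH(P_v)$ by at least
\[
 \gamma\bigl(2(1-\rho)H(\bar P)-H(P_i)-H(P_j)\bigr)
 \ge\gamma\bigl(\TV(P_i,P_j)^2-2\rho\ln N\bigr).
\]
This sum starts at zero and never exceeds $N\ln N$.
So the far rounds have weight at most
$16N\ln N/\lambda+32\rho B\ln N=B/2$.

(c) Let $e_v=P_v(\{p:s(p)\ne s(v)\})$.
If $s(i)=s(j)$, the update multiplies $e_i+e_j$ by $1-\gamma\rho$.
Otherwise the new value is at most $(1-\gamma\rho)(e_i+e_j)+2\gamma$.
Since $\sum_ve_v$ starts at zero and stays nonnegative, we get
$\rho\sum_t|r_t|(e_{i_t}+e_{j_t})\le2\cut(s)$, with $e$ evaluated at the
start of each round.
Finally, $h_t(v)\le\frac87e_v$ by \eqref{eq:snapshot}.
\end{proof}

\begin{lemm}[Main lemma]\label{lem:main}
Let $\Lambda\ge1$ and $0<\varepsilon\le1$ be fixed.
There is an efficient deterministic algorithm for the linear game on
row-column pairs with the following guarantee.
Let $s$ be any coloring of $V$.
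Let $F_{i,j}=\Lambda\langle f_i,f_j\rangle$ with $\|f_v\|\le1$, and suppose
that $F_{i,j}=0$ whenever $s(i)=s(j)$. Then
\[
 \sum_tr_t(F_{i_t,j_t}-p_t)\le\varepsilon\,\cut(s)
 +O\bigl(\varepsilon^{-1}\Lambda^2n\ln^2n\ln^3T\bigr).
\]
\end{lemm}

\begin{proof}
Use one filter with budget $T/2^\ell$ for each $\ell\ge0$ such that
$T/2^\ell\ge64N\ln N$. There are at most $\log_2T$ filters.
Each round is given to filter $0$, and a round that is far for filter $\ell$
is passed to filter $\ell+1$.
This routing is known before $r_t$ is revealed.
By Lemma~\ref{lem:filter}(b) and induction, every budget is respected, and
the rounds that are near for no filter have weight at most $64N\ln N$.
In those rounds we output $p_t=0$, at a total cost of at most
$64\Lambda N\ln N$.

Each filter handles its near rounds with two instances of
Lemma~\ref{lem:base}. Their index set is the set of copies, so
$M=O(N\ln N)$, and their parameter is
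$\epsilon=\varepsilon/(768\Lambda\ln N\log_2T)$.
The first instance receives the current copies of $(i_t,j_t)$, and the
second receives those of $(j_t,i_t)$.
If they output $p'_t$ and $p''_t$, we output
$p_t=\Lambda(p'_t+p''_t)/\theta_t$.
Both then receive $\tilde r_t=r_t/(2\theta_t)$, which satisfies
$|\tilde r_t|\le|r_t|$.

For the analysis, assign to a copy of a row $i$ and to a copy of a column $j$
the vectors
\begin{align*}
 u_i&=f_i\otimes\bigl(\sqrt{Q_i(p)}\,\Ind[s(p)\ne s(i)]\bigr)_p,&
 u_j&=f_j\otimes\bigl(\sqrt{Q_j(p)}\bigr)_p,\\
 u'_i&=f_i\otimes\bigl(\sqrt{Q_i(p)}\,\Ind[s(p)=s(i)]\bigr)_p,&
 u'_j&=f_j\otimes\bigl(\sqrt{Q_j(p)}\,\Ind[s(p)\ne s(j)]\bigr)_p.
\end{align*}
They have norm at most one.
For the copies used in round $t$, we have $\|u_i\|^2\le h_t(i)$,
$\|u'_j\|^2\le h_t(j)$, and
\[
 \langle u_i,u_j\rangle+\langle u'_i,u'_j\rangle=\theta_tF_{i,j}/\Lambda.
\]
Indeed, both sides vanish if $s(i)=s(j)$, and otherwise every $p$ is counted
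exactly once on the left. It follows that
\[
 r_t(F_{i,j}-p_t)=2\Lambda\tilde r_t
 \bigl(\langle u_i,u_j\rangle-p'_t+\langle u'_i,u'_j\rangle-p''_t\bigr).
\]
By Lemma~\ref{lem:base} and Lemma~\ref{lem:filter}(c), the sum over the near
rounds of one filter is at most
$768\Lambda\epsilon\ln N\cdot\cut(s)+O(\Lambda M\ln T/\epsilon)$.
Summing over the filters gives the claim.
\end{proof}

\subsection{Patterns without a corner}

We now return to the square loss.
The prediction is chosen by a fixed-point rule, as in defensive
forecasting~\cite{VTS}.

\begin{theo}\label{thm:upper}
Let $\mat A$ be a $\kappa\times\kappa$ pattern without a corner, whose
distinct values differ by at least $\Delta\le1$.
There is an efficient deterministic algorithm with
\[
 Reg(T,\mathcal W_{\mat A})=O\bigl(\kappa^3\Delta^{-2}n\ln^2n\ln^3T\bigr).
\]
\end{theo}

\begin{proof}
Let $c$ range over the at most $\kappa^2$ values of $\mat A$.
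Join a row type $a$ to a column type $b$ if $A_{a,b}=c$.
As there is no corner, the ends of every path with three edges are adjacent.
So every connected component of this bipartite graph is complete.
Given $\mat W\in\mathcal W_{\mat A}$, color each vertex by the component of
its type. This coloring $s_c$ satisfies
\[
 W_{i,j}=c\iff s_c(i)=s_c(j).
\]
Hence Lemma~\ref{lem:main} applies to $s_c$ and $F_{i,j}=W_{i,j}-c$, with
$\Lambda=2\sqrt\kappa$: take $f_i$ to be a standard basis vector, and $f_j$
a column of $(A_{a,b}-c)_{a,b}$ divided by $\Lambda$.

Choose continuous piecewise linear functions $\omega_c:[-1,1]\to[0,1]$ with
$\sum_c\omega_c=1$, such that $\omega_c(z)>0$ implies $|z-c'|\ge\Delta/3$
for all values $c'\ne c$.
It suffices to interpolate over the middle third of each gap between
consecutive values.

Run one instance of Lemma~\ref{lem:main} for each $c$, with
$\varepsilon=\Delta^2/36$. Given their outputs $p_{t,c}$, let
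\[
 G_t(z)=\sum_c\omega_c(z)(c+p_{t,c})-z.
\]
Predict $\hat y_t=1$ if $G_t(1)\ge0$. Otherwise predict $\hat y_t=-1$ if
$G_t(-1)\le0$, and a root of $G_t$ if not.
In each case $(y_t-\hat y_t)G_t(\hat y_t)\le0$.
Give instance $c$ the number
$r_{t,c}=\omega_c(\hat y_t)(y_t-\hat y_t)/2$.
Writing $w_t=W_{i_t,j_t}$, we obtain
\begin{align*}
 (\hat y_t-y_t)^2-(w_t-y_t)^2
 &=2(y_t-\hat y_t)(w_t-\hat y_t)-(w_t-\hat y_t)^2\\
 &\le4\sum_cr_{t,c}(w_t-c-p_{t,c})-(w_t-\hat y_t)^2.
\end{align*}
Sum over $t$ and apply Lemma~\ref{lem:main} for each $c$.
By the choice of $\omega_c$, round $t$ contributes
\[
 4\varepsilon\sum_c|r_{t,c}|\,\Ind[w_t\ne c]
 \le\frac{36\varepsilon}{\Delta^2}(w_t-\hat y_t)^2=(w_t-\hat y_t)^2
\]
to the cut terms. These are therefore cancelled, and the remaining terms
give the stated bound.
\end{proof}

\subsection{Patterns with a corner}

We turn each sample of a planted problem into one column of the matrix.
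The following lemma describes what happens in that column.
A \emph{slot} is an element $l\in[q]^k$. It selects one position $(b,l_b)$
in each \emph{block} $b\in[k]$ of the array $[k]\times[q]$.
Given $x\in\{\pm1\}^{k\times q}$, the slot is \emph{live} if $x_{b,l_b}=1$
for all $b$. Let $Z$ be the number of live slots.
We write $x_U=\prod_{a\in U}x_a$.

\begin{lemm}\label{lem:gadget}
There is an absolute constant $q$ such that, for all large $k$, there is a
joint distribution of $x\in\{\pm1\}^{k\times q}$ and
$\zeta\in\{\pm1\}^{[q]^k}$ with the following properties.
\begin{enumerate}
\item[(a)] $x$ is uniform, and given $x$, the vectors $\zeta$ and $-\zeta$
have the same law.
\item[(b)] Let $l\ne l'$ agree in exactly $o$ blocks.
Then $\Ex[\zeta_l\zeta_{l'}x_U]=0$ for every set $U$ containing at most $2o$
positions selected by neither $l$ nor $l'$.
\item[(c)] $\Ex\bigl[Z\cdot\Ind[\zeta_l=1\text{ for all live }l]\bigr]
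\ge2^{k/(2q^4)}$.
\end{enumerate}
\end{lemm}

The proof is in Appendix~\ref{app:gadget}.
Property (b) forces $\Ex(\sum_{l\text{ live}}\zeta_l)^2=\Ex Z$, so the
quantity in (c) would be at most one if $Z$ were constant.
But $Z$ is a product of $k$ independent counts, and it is typically far
below its mean.
We correlate the signs positively when $Z$ is typical, and compensate in the
rare cases where $Z$ is large.

Next we hide $(x,\zeta)$ in a distribution $\mathcal D$ on $\Sigma^K$.
There are $kq$ \emph{shared} positions $(b,a)$, and each slot has $k+1$
\emph{private} positions, so $K=kq+(k+1)q^k$.
Let $I_l$ consist of the $k$ shared positions selected by $l$ and the private
positions of $l$.
The first bits of $z\sim\mathcal D$ equal $x$ on the shared positions and are
independent uniform bits elsewhere.
The second bits $\xi$ are uniform subject to $\xi_{I_l}=\zeta_l$ for all $l$.

\begin{lemm}\label{lem:uniform}
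$\mathcal D$ is $(4k+2)$-wise uniform.
\end{lemm}

\begin{proof}
Consider the product of the first bits in $U$ and the second bits in $U'$,
where $1\le|U\cup U'|\le4k+2$. We must show that its mean is zero.
Given $\zeta$ and the first bits, the mean of $\xi_{U'}$ is zero unless $U'$
is the symmetric difference of the sets $I_l$ over some set $J$ of slots.
In that case $\xi_{U'}=\zeta_J$, and $|J|\le3$ because
$|U'|\ge(k+1)|J|$.
We may also assume that $U$ has no private position.
If $|J|\in\{0,1,3\}$, the mean is zero by Lemma~\ref{lem:gadget}(a).
If $J$ consists of two slots agreeing in $o$ blocks, then $|U'|=4k+2-2o$.
Hence $|U\setminus U'|\le2o$, and Lemma~\ref{lem:gadget}(b) applies.
\end{proof}

\begin{theo}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds under
Assumption~\ref{assu:csp}.
Let $\alpha\in(-1,1)$ and $\beta\in[-1,1]\setminus\{\alpha\}$.
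Let $k=k(d)=o(\sqrt{\ln d})$ be an efficiently computable integer that is at
least a suitable constant $k_0(\alpha,\beta)$, and put
\[
 n=2^{k+1}d^{2k+1},\qquad T=q^kn.
\]
Then every efficient algorithm has
$Reg(T,\mathcal R_{\alpha,\beta})\ge n(T/n)^c$ for infinitely many $d$.
If $k$ is constant, the assumption is needed only for one fixed distribution
$\mathcal D$.
\end{theo}

\begin{proof}
Choose $c$ so that $(T/n)^c=2^{k/(4q^4)}$, and suppose that an efficient
algorithm has smaller regret than claimed for all large $d$.
By symmetry, assume $\beta>\alpha$.
Following~\cite{DLS,ACLR}, we use the algorithm as a distinguisher.
We take $\mathcal D$ as above and $\tau=4k+2$, so that
$K^\tau=2^{O(k^2)}=d^{o(1)}$.

\emph{The sequence.}
Take $n$ samples, one for each column $j$.
For the sample $(v,w)$ of column $j$ and each slot $l$, draw a uniform sign
$e$ and define
\[
 i=\Bigl((v_a)_{a\in I_l},\ (w_{(b,l_b),1})_{b\in[k]},\ e\Bigr),\qquad
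 y=e\prod_{a\in I_l}w_{a,2}.
\]
Here $w_{a,1}$ and $w_{a,2}$ are the two bits of $w_a$, and $I_l$ is listed
with its shared positions first, in the order of the blocks.
There are at most $n$ possible values of $i$, which we use as rows.
With probability $(1+\alpha y)/2$ we play the round $(i,j,y)$, and otherwise
we skip it.
This gives at most $T$ rounds, chosen independently of the algorithm. Let
\[
 \Gamma=\sum_t\bigl((\alpha-y_t)^2-(\hat y_t-y_t)^2\bigr)
 =\sum_t\bigl(2(\hat y_t-\alpha)(y_t-\alpha)-(\hat y_t-\alpha)^2\bigr).
\]

\emph{The null case.}
Each $y$ contains private second bits, so the signs $y$ are independent and
uniform given all the pairs $(i,j)$.
Given the past and the fact that a round is played, its outcome has mean
$\alpha$.
Hoeffding's lemma yields $\Ex e^{\Gamma/2}\le1$, and so
$\Pr[\Gamma\ge n]\le e^{-n/2}$.

\emph{The planted case.}
Let $S$ be the set of rows such that $w_{a,1}=\sigma_{v_a,1}$ at all $k$
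shared positions and $e=\prod_{a\in I_l}\sigma_{v_a,2}$.
Membership depends only on the row and on $\sigma$.
The hidden word $z$ of a column determines $x$ and $\zeta_l=\xi_{I_l}$.
Let $S'$ be the set of columns in which $\zeta_l=1$ for all live $l$.
The row of a slot lies in $S$ exactly when the slot is live and $e$ has the
right value, and then $y=\zeta_l$.
So $y=1$ in every round in $S\times S'$.

The word $z$ comes from $\mathcal D$ with probability $1/2$.
By Lemma~\ref{lem:gadget}(c), the expected number of rounds played in
$S\times S'$ is at least $\frac{1+\alpha}{8}n2^{k/(2q^4)}$.
In each of them, the matrix of this rectangle beats the constant $\alpha$ by
$(1-\alpha)^2-(1-\beta)^2>0$. Elsewhere it equals $\alpha$.
The regret bound now gives $\Ex\Gamma\ge2n$ if $k_0$ is large enough.
Since $\Gamma\le4T$, we get $\Pr[\Gamma\ge n]\ge1/(4q^k)$.

\emph{The test.}
Repeat the experiment on $8q^k$ batches of $n$ samples, and answer
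``planted'' if $\Gamma\ge n$ in some batch.
In each batch, first replace $w_a$ by $w_a\sigma'_{v_a}$ for a fresh uniform
$\sigma'\in\Sigma^d$. This makes the batches independent.
The test accepts with probability $o(1)$ in the null case and at least
$1-e^{-2}$ in the planted case.
It uses $8q^kn\le d^{\tau/2+1/4}$ samples and time $d^{O(\tau)}$, which
contradicts Assumption~\ref{assu:csp}.
\end{proof}

Putting the two theorems together, we obtain the dichotomy.

\begin{theo}[Main theorem]\label{thm:main}
Let $\mat A$ be a fixed pattern.
\begin{enumerate}
\item If $\mat A$ has no corner, an efficient algorithm achieves
$Reg(T,\mathcal W_{\mat A})=O(n\ln^2n\ln^3T)$.
\item If $\mat A$ has a corner and Assumption~\ref{assu:csp} holds, every
efficient algorithm has
\[
 Reg(T,\mathcal W_{\mat A})\ge n\exp\bigl(\Omega((\ln n)^{2/7})\bigr)
\]
for infinitely many pairs $(n,T)$ with $T\le n^2$.
\end{enumerate}
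\end{theo}

\begin{proof}
The first part is Theorem~\ref{thm:upper}.
For the second, $\mathcal W_{\mat A}$ contains some
$\mathcal R_{\alpha,\beta}$.
Apply Theorem~\ref{thm:lower} with $k=k_0+\lfloor(\ln d)^{2/5}\rfloor$.
Then $\ln n=\Theta((\ln d)^{7/5})$, so $k=\Theta((\ln n)^{2/7})$.
\end{proof}

The proof uses only that the class contains some
$\mathcal R_{\alpha,\beta}$. By Section~\ref{sec:apps}, we get the following.

\begin{coro}\label{cor:apps}
Under Assumption~\ref{assu:csp}, no efficient algorithm has square loss
regret $n\,\polylog(nT)$ for online collaborative filtering at any rank
$r\ge1$, for online clustering with three or more clusters, or for online
gambling.
\end{coro}

To exclude a given power of $\ln(nT)$, it suffices to take
$k=O(\ln\ln d)$, so the corollary needs only polylogarithmic arity.
Constant arity already excludes every bound of the form $O(n(T/n)^{c'})$
with $c'<c$.

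\subsection{The max-cut case}

For cuts, all logarithms can be removed by integrating the regularizer
of~\cite{MHT} over its shift.
Here $(i_t,j_t)$ may be any two distinct vertices.

\begin{prop}\label{prop:cut}
For $0<\theta\le1$, an efficient algorithm has regret $O(N)$ against the
matrices $\theta xx^\T$ with $x\in\{\pm1\}^V$, uniformly in $T$.
\end{prop}

\begin{proof}
Run FTRL on the positive semi-definite matrices with unit diagonal, with
$\eta=1/18$ and
\[
 R(\mat X)=-\int_0^1\ln\det(\mat X+\epsilon\mat E)\,d\epsilon,\qquad
 \mat L_t\fp\mat X=-2\theta y_tX_{i_t,j_t}.
\]
Then $H_0\le N\int_0^1\ln(1+1/\epsilon)\,d\epsilon=2N\ln2$.
Predict $\theta p_t$, where $p_t=(\mat X_t)_{i_t,j_t}$.
The regret against $\theta xx^\T$ in round $t$ equals
$\mat L_t\fp(\mat X_t-xx^\T)-\theta^2(1-p_t^2)$.
By Lemma~\ref{lem:ftrl}, it suffices to show that
$b_t=\mat L_t\fp(\mat X_t-\mat X_{t+1})$ is at most $\theta^2(1-p_t^2)$.

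Let $z=1-|p_t|$ and $h=|(\mat X_{t+1})_{i_t,j_t}-p_t|$.
Then $b_t\le2\theta h$, so we may assume $h>0$.
Choose a vector $u$ with entries $\pm1/\sqrt2$ at $i_t,j_t$ and zeros
elsewhere, such that $u^\T\mat X_tu=z$.
Put $\mat D=\mat X_{t+1}-\mat X_t$, so that $|u^\T\mat Du|=h$.
On the segment from $\mat X_t$ to $\mat X_{t+1}$ we have
$u^\T\mat Xu\le\bar z=\min\{2,z+h\}$.
With $\mat Y=\mat X+\epsilon\mat E$, the second derivative of
$-\ln\det\mat Y$ along the segment is
\[
 \mathrm{Tr}\bigl((\mat Y^{-1}\mat D)^2\bigr)
 \ge\frac{(u^\T\mat Du)^2}{(u^\T\mat Yu)^2}
 \ge\frac{h^2}{(\bar z+\epsilon)^2}.
\]
Integrating over $\epsilon$, we see that $R$ is strongly convex on the segment
with modulus $h^2/(\bar z(\bar z+1))\ge h^2/(3(z+h))$.
The optimality of both endpoints gives $h^2/(3(z+h))\le\eta b_t\le\theta h/9$.
Hence $h\le\theta z/2$ and $b_t\le\theta^2z\le\theta^2(1-p_t^2)$.
\end{proof}

A pattern with entries $\pm\theta$ has no corner exactly when it has rank
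one, and then its class consists of cuts.
So, assuming only the constant-arity case of Assumption~\ref{assu:csp}, such
a pattern admits efficient regret $O(n)$ if and only if it has rank one.

\section{Conclusion}

We classified the finite patterns for which online matrix prediction with
the square loss admits a fast rate in polynomial time.
Without a corner, the log-determinant regularizer and an online averaging
process give regret $n\,\polylog(nT)$.
With a corner, and in particular for rank-one matrices, this is impossible
under a planted constraint satisfaction assumption.

The lower bound has three limitations, which we leave as open problems.
(i)~The exponent $c$ is very small, so we do not show that the bound
$O(\sqrt{nT})$ of~\cite{MHT} is optimal among efficient algorithms.
(ii)~The assumption uses four letters, and the full dichotomy uses growing
arity.
(iii)~The outcomes in our hard sequences are dependent, so the lower bound
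does not cover independently sampled entries with independent noise.

\appendix

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

Let $q$ be a sufficiently large constant, and let $m=\lfloor k/q^4\rfloor$.
Let $\pi$ be the law of $\mathrm{Bin}(q,1/2)$ conditioned on being at least
$5$, and let $\nu(u)\propto u\pi(u)$ be its size-biased version.

We first construct a function that is large under $\pi^k$, but has no
correlation under $\nu^k$ with functions of few coordinates.
We do this by removing a small low-degree part, in the spirit of~\cite{AGM}.

\begin{lemm}\label{lem:phi}
For large $k$, there is a function
$\varphi:\{5,\dots,q\}^k\to[-1,2^{m+1}]$ such that
$\Ex_{\pi^k}[1+\varphi]\ge2^{m-1}$, and $\varphi$ is orthogonal in
$L^2(\nu^k)$ to every function of at most $3m$ coordinates.
\end{lemm}

\begin{proof}
As $q\to\infty$, the means of $\pi$ and $\nu$ are $q/2+o(1)$ and
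$(q+1)/2+o(1)$.
Let $G=\{u:\sum_bu_b\le k(q/2+1/4)\}$.
By Hoeffding's inequality, both $\nu^k(G)$ and $1-\pi^k(G)$ are at most
$e^{-k/(32q^2)}$.
The orthogonal projection of $\Ind_G$ onto the span of the functions of at
most $3m$ coordinates is
\[
 f(u)=\sum_{B\subseteq[k],\,|B|\le3m}\Ex_{u'\sim\nu^k}\Bigl[\Ind_G(u')
 \prod_{b\in B}\Bigl(\frac{\Ind[u'_b=u_b]}{\nu(u_b)}-1\Bigr)\Bigr].
\]
We have $\nu(u_b)\ge4^{-q}$, and there are $\exp(O(kq^{-4}\ln q))$ sets $B$.
Hence
\[
 2^m|f(u)|\le\exp\bigl(-k/(32q^2)+O(k/q^3)\bigr)\le1.
\]
Take $\varphi=2^m(\Ind_G-f)$. Then $2^m\Ind_G-1\le\varphi\le2^m+1$, and the
claims follow.
\end{proof}

Next we approximate the projection onto the constants by a matrix that only
connects slots with few agreements.
This is a feasible solution of a linear program of Delsarte's
type~\cite{Del}.
Let $u_1,\dots,u_k\ge5$. On $\mathbb Z_{u_b}$, let $\mat C_b$ be the matrix
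with zero diagonal and all other entries $1/(u_b-1)$, and let
$\mat D_b=(\mat E-\mat C_b)/u_b$. On $\prod_b\mathbb Z_{u_b}$, define
\begin{equation}\label{eq:psi}
 \Psi=\sum_{B\subseteq[k],\,|B|\le m}\
 \bigotimes_{b\in B}\mat D_b\otimes\bigotimes_{b\notin B}\mat C_b.
\end{equation}

\begin{lemm}\label{lem:psi}
We have $\Psi_{l,l'}=0$ if $l$ and $l'$ agree in more than $m$ blocks.
Every character $\chi$ of $\prod_b\mathbb Z_{u_b}$ is an eigenvector of
$\Psi$. Its eigenvalue $\psi_\chi$ equals $1$ if $\chi$ is trivial, and
$|\psi_\chi|\le2^{-m-1}$ otherwise.
\end{lemm}

\begin{proof}
The term $B$ vanishes at $(l,l')$ unless $B$ contains every block in which
$l$ and $l'$ agree. This proves the first claim.
The eigenvalues of $(\mat C_b,\mat D_b)$ are $(1,0)$ on the trivial
character and $(-1,1)/(u_b-1)$ on the others.
So if $\chi$ is nontrivial exactly on the set $Y$ of blocks, then
\[
 \psi_\chi=\prod_{b\in Y}\frac1{u_b-1}
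 \sum_{B\subseteq Y,\,|B|\le m}(-1)^{|Y|-|B|}.
\]
This is $1$ for $Y=\emptyset$ and $0$ for $1\le|Y|\le m$.
For $|Y|>m$, its absolute value is at most $4^{-|Y|}2^{|Y|}\le2^{-m-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Draw $x$ uniformly, and let $u_b$ be the number of ones in block $b$.
Call $x$ \emph{good} if $u_b\ge5$ for all $b$.
If $x$ is not good, let $\zeta$ be uniform.
If it is good, identify the live slots with $\prod_b\mathbb Z_{u_b}$, and
draw a character $\chi$ with probability
\[
 \frac{1+\varphi(u)\psi_\chi}{Z}.
\]
These numbers are nonnegative by Lemmas~\ref{lem:phi} and~\ref{lem:psi}.
They sum to one because $\Psi$ has zero diagonal.
Draw also a uniform fourth root of unity $\omega$.
Given $x$, $\chi$ and $\omega$, let the signs $\zeta_l$ be independent, with
mean $\mathrm{Re}(\omega\chi(l))$ on live slots and mean zero elsewhere.

(a) This follows from the symmetry $\omega\mapsto-\omega$.

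(b) Averaging over $\omega$ turns
$\mathrm{Re}(\omega\chi(l))\,\mathrm{Re}(\omega\chi(l'))$ into
$\frac12\mathrm{Re}(\chi(l)\overline{\chi(l')})$.
So for $l\ne l'$,
\[
 \Ex[\zeta_l\zeta_{l'}\mid x]
 =\tfrac12\varphi(u)\Psi_{l,l'}\,\Ind[x\text{ good and }l,l'\text{ live}].
\]
This vanishes if $o>m$, so assume $o\le m$.
Expand $\Psi$ by \eqref{eq:psi}, and fix a term $B$ that contains all blocks
of agreement.
Let $B'$ consist of $B$ and the blocks in which $U$ has a position selected
by neither slot. Then $|B'|\le3m$.
Condition on the bits of $x$ in $B'$.
We may assume that $u_b\ge5$ for all $b\in B'$, as the term is zero otherwise.

Consider a block $b\notin B'$. There $l_b\ne l'_b$, and the block contributes
the factor $1$ to $x_U$ when both slots are live.
Given $u_b$, both selected bits equal one with probability
$u_b(u_b-1)/(q(q-1))$, while $\mat C_b$ contributes $1/(u_b-1)$.
So each value $u_b\ge5$ receives a weight proportional to $\nu(u_b)$,
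independently over these blocks.
The conditional expectation of the term, multiplied by $x_U$, is therefore a
multiple of $\Ex_{\nu^k}[\varphi\mid(u_b)_{b\in B'}]$.
This is zero by Lemma~\ref{lem:phi}.

(c) If $x$ is good, $\chi$ is trivial and $\omega=1$, then $\zeta_l=1$ for all
live $l$.
Given a good $x$, this has probability $(1+\varphi(u))/(4Z)$.
The expectation in (c) is therefore at least
\[
 \tfrac14\Pr[x\text{ good}]\,\Ex_{\pi^k}[1+\varphi]
 \ge(1-5q^42^{-q})^k\,2^{m-3}\ge2^{k/(2q^4)}
\]
for large $q$ and then large $k$.
\end{proof}

\section{Evidence for growing arity}\label{app:local}

The following standard first-moment argument is not used in our proofs.
It shows that, throughout the range of Assumption~\ref{assu:csp}, polynomials
of degree $d^{1/(20\tau)}$ in the bits of the words typically have the same
mean in the planted case and the null case.

\begin{prop}
In the planted case of Assumption~\ref{assu:csp}, with probability $1-o(1)$
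over the indices, the words of any $s_0=\lfloor d^{1/(20\tau)}\rfloor$
samples are jointly uniform.
\end{prop}

\begin{proof}
Suppose that a nonempty product of bits of the words has nonzero mean, and
that it involves $e$ positions in $s\le s_0$ samples.
By $\tau$-wise uniformity, $e\ge(\tau+1)s$.
Since $\sigma$ is uniform, every index at these positions occurs at least
twice among them.
So at least $e/2$ positions repeat an earlier index, which has probability at
most $2^e(2e/d)^{e/2}$.
There are at most $d^{(\tau/2+1/4)s}(s_0K)^e$ choices of samples and
positions, and $e\le s_0K$.
Summing over $e$, the probability that such a choice exists is at most
\[
 2\sum_{s\ge1}\Bigl(d^{-1/4}(2s_0K)^{3(\tau+1)/2}\Bigr)^s=o(1).\qedhere
\]
\end{proof}

\end{document}
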